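# On the Global Stability of Projected Dynamical Systems with Gaussian Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected dynamical system (PDS) associated with the variational inequality problem (VIP) for $F(x)=x-b-Bx$ on a polyhedron $K\subset R^n$. The matrix $B$ has independent $N(0,\sigma^2/n)$ entries, while $K$ and $b\in K$ are fixed in advance. Let $\delta$ be the statistical dimension of the cone generated by $K$. Suppose that $\sigma^2\delta/n$ is bounded by a constant less than one and that $K$ is defined by at most $e^n$ inequalities. We show that, with probability exponentially close to one, the VIP has a unique solution and this solution is globally exponentially stable. The estimate holds for all initial points simultaneously, with constants independent of $n$, and does not require monotonicity. For $b=0$, the set $K$ may be any closed convex set containing the origin. For polyhedral cones and nonzero $b\in K$, the threshold is sharp: above it, no solution is stable. The main tool is an asymptotic extension of Gordon's comparison inequality to any fixed number of vectors.

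**Key Words.** Projected dynamical systems, variational inequalities, global stability, random matrices, statistical dimension, Gaussian comparison.

## 1. Introduction

The projected dynamical systems of Dupuis and Nagurney (Ref. 1) attach an adjustment process to a variational inequality problem. Zhang and Nagurney (Ref. 2) asked when this process approaches an equilibrium, and gave two answers. Near a regular solution, stability is inherited from a classical flow on the minimal face. Globally, stability follows from monotonicity. Their examples show that a constraint can create stability and can also destroy it. Later global criteria use Lyapunov conditions such as copositivity or diagonal stability (Refs. 3 and 4). These criteria do not say what a constraint typically does to a large nonmonotone system, or whether the minimal face has any global meaning.

We address these questions for May's model of a large interacting system (Ref. 5), namely $F(x)=x-b-Bx$, where $B$ has independent $N(0,\sigma^2/n)$ entries. The constraint set $K$ and the point $b\in K$ do not depend on $B$. Let $\delta$ be the statistical dimension (Ref. 6) of the closed cone generated by $K$. For a polyhedral cone, $\delta$ is the mean dimension of the minimal face containing the projection of a standard Gaussian vector.

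Our main result, Theorem 5.1, concerns polyhedra defined by at most $e^n$ inequalities. If $\sigma^2\delta/n$ is bounded by a constant less than one, then, except on an event of exponentially small probability, *every* trajectory converges to the same equilibrium at a rate independent of $n$. Theorem 6.1 is a converse for polyhedral cones and $b\ne0$. If $\sigma^2\delta/n$ is at least a constant greater than one, then, with the same kind of probability, no equilibrium is stable. For cones covered by both theorems, May's criterion applied to a typical minimal face therefore decides global stability.

Three consequences deserve mention. First, the unconstrained system is stable for $\sigma<1$, and no fixed polyhedron of the above class typically destroys this stability. Secondly, if such a polyhedron lies in the nonnegative orthant, global stability persists for $\sigma<\sqrt2$. By comparison, monotonicity on $R^n$ is lost at $\sigma=1/\sqrt2$, and unconstrained stability at $\sigma=1$. Finally, for $b=0$, Theorem 4.2 needs no polyhedrality. It covers the vertex of a pointed cone, a nonregular solution to which the minimal face flow of Ref. 2 does not apply.

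The value $\sqrt2$ was predicted by Opper and Diederich (Ref. 7) and Bunin (Ref. 8) for replicator and Lotka–Volterra equations. The uninvadable equilibria of the latter solve our VIP on the orthant. Ros et al. (Ref. 9) counted these equilibria by methods of theoretical physics, and found one below the threshold and only unstable ones above it. The published rigorous results on global stability known to us for that model require $\sigma<1/\sqrt2$; see Ref. 10 and the discussion of this gap in Ref. 11, Remark 3.5. Mean-field limits such as that of Ref. 12 treat bounded times and initial points independent of the matrix. They cannot exclude a periodic orbit or a chaotic set that is reached only from exceptional initial points.

To exclude such sets, we regard a sampled trajectory as a solution of a matrix equation $BX=Y$. When $X$ has one column, Gordon's inequality (Ref. 13) controls all solutions at once. We prove an asymptotic version for any fixed number of columns. The proof uses Guerra's interpolation (Ref. 14), the Ghirlanda–Guerra identities (Ref. 15), and Mourrat's method of obtaining concentration at contact points (Ref. 16). It also needs the symmetry of overlap matrices, discovered by Panchenko (Ref. 17), for which we give a short direct argument. In the comparison problem, Fukushima's regularized gap function (Ref. 18) yields a Lyapunov function. Near the equilibrium we also use the Kac–Rice formula, as in Refs. 9 and 19.

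Section 2 fixes the setting, and Section 3 proves the comparison inequality. Section 4 applies it to all trajectories. Section 5 treats the neighborhood of the equilibrium and proves the main theorem. Section 6 gives the converse, and Section 7 concludes.

## 2. Background and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let $K\subset R^n$ be nonempty, closed, and convex, with projection $P=P_K$ and normal cones $N_K(x)$. For $F(x)=x-b-Bx$, the PDS $\dot x=\pi_K(x,-F(x))$ is equivalent to

$$\dot x=b-x+Bx-\nu,\qquad \nu(t)\in N_K(x(t))\quad\text{a.e.}\tag{1}$$

It has a unique locally Lipschitz solution for each initial point in $K$ (Ref. 20). Its stationary points are the solutions of $VI(F,K)$, that is, of $x=P(b+Bx)$. Two solutions separate at most by the factor $e^{\|B\|t}$. Along any absolutely continuous path in $K$, normal vectors are orthogonal to the velocity almost everywhere.

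Fix $\sigma>0$ and put $N=n/\sigma^2$. Throughout, $B\in R^{n\times n}$, $Z,Z'\in R^{n\times r}$, and $z,z'\in R^n$ are independent, with independent $N(0,1/N)$ entries.

**Definition 2.1.** Let $\hat K$ be the closed convex cone generated by $K$. Its statistical dimension is $\delta(\hat K)=N\,\mathbb E|P_{\hat K}z|^2$. Given a constant $\theta_0\in(0,1)$, we call $K$ subcritical if

$$\sigma^2\delta(\hat K)/n\le\theta_0^2 .\tag{2}$$

We put $\theta=(1+\theta_0)/2$.

Constants $C,c>0$ may depend on $\sigma$, $\theta_0$, and the other fixed parameters of a statement, but never on $n$, $K$, or $b$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-cn}$. We may thus always assume that $n$ is large.

We use two standard facts (Ref. 21). The Gaussian matrices and vectors above have operator norm at most $3\sigma$ w.o.p. A function of them which is $C$-Lipschitz on that event, and grows at most quadratically in their operator norms, is w.o.p. within any fixed $\varepsilon$ of its mean.

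For $u\in K$ and $b,w\in R^n$, define

$$G(u)=|u-b|^2-\operatorname{dist}(b,K)^2,\qquad \Phi(w)=\max_{u\in K}\{2\langle w,u\rangle-G(u)\},$$

$$V(u,w)=G(u)-2\langle w,u\rangle+\Phi(w).$$

Then $G\ge0$, $\Phi(0)=0$, and $\nabla\Phi(w)=2P(b+w)$. The function $V(u,Bu)$ is twice the regularized gap function of the VIP.

**Lemma 2.1.** For $u\in K$, $\nu\in N_K(u)$, and $w,w'\in R^n$,

$$|u-P(b+w)|^2\le V(u,w)\le|u-b-w+\nu|^2,\tag{3}$$

$$V(u,w)\ge2\langle w'-w,u\rangle-\Phi(w')+\Phi(w).\tag{4}$$

**Proof.** With $h=b+w$, we have $V=\max_{v\in K}\{|u-h|^2-|v-h|^2\}$. Taking $v=P(h)$ gives the lower bound in (3). The expression in braces is at most $2\langle u-h+\nu,u-v\rangle-|u-v|^2$, which gives the upper bound. Inequality (4) restates $V(u,w')\ge0$. □

For $b\in K$ and $s>0$, put

$$\Phi_0(w)=\Phi(w)-2\langle w,b\rangle,\qquad m_z(s)=\langle z,P(b+sz)-b\rangle,$$

$$\psi(s)=\mathbb E\,\Phi_0(sz),\qquad k(s)=\mathbb E\,m_z(s)/s .$$

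Thus $\psi'(s)=2sk(s)$ and $0\le k\le\sigma^2$. The Jacobian $D(h)$ of $P$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. For a polyhedron, its trace is almost everywhere the dimension of the minimal face containing $P(h)$.

**Lemma 2.2.** Let $b\in K$.

(i) For every $z$, the function $m_z(s)$ is nondecreasing, while $m_z(s)/s$ and $\Phi_0(sz)/s^2$ are nonincreasing. Moreover, with $k(0)=k(0+)$,

$$\psi(t)\le\psi(s)+k(s)(t^2-s^2),\qquad s,t\ge0.\tag{5}$$

(ii) For fixed $\eta>0$ and each $s>0$, both $m_z(s)/s$ and $N^{-1}\operatorname{tr}D(b+sz)$ are within $\eta$ of $k(s)$ w.o.p., with constants independent of $s$.

**Proof.** (i) The support function $\omega$ of $K-b$ is nonnegative. By convex duality,

$$\Phi_0(sz)=\min_{\nu}\{s^2|z-\nu|^2+2s\,\omega(\nu)\}.$$

Hence $\Phi_0(sz)$ is concave in $s^2$. It is also convex in $s$, vanishes at $0$, and has derivative $2m_z(s)$. All the assertions follow.

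(ii) The map $w(z)=(P(b+sz)-b)/s$ is 1-Lipschitz, and $w(0)=0$. Thus $m_z(s)/s=\langle z,w\rangle$ concentrates around $k(s)$. For $|\lambda|\le1/2$, the change of variables $z\mapsto z+\lambda w(z)$ gives

$$\mathbb E\big[\det(I+\lambda D)\exp(-N\lambda\langle z,w\rangle-N\lambda^2|w|^2/2)\big]=1 .$$

Since $\log\det(I+\lambda D)\ge\lambda\operatorname{tr}D-\lambda^2n$, we obtain

$$\mathbb E\big[\exp\{\lambda(\operatorname{tr}D-N\langle z,w\rangle)\};\ |z|\le3\sigma\big]\le e^{6\lambda^2n}.$$

Apply Markov's inequality with small $\lambda$ of both signs. □

Results of the type (ii) are known (Refs. 22 and 23). Two examples explain condition (2).

**Example 2.1.** Since $\delta(\hat K)\le n$, every $K$ is subcritical when $\sigma<1$, with $\theta_0=\sigma$. The largest eigenvalue of $(B+B^T)/2$ tends to $\sqrt2\sigma$. For $\sigma>1/\sqrt2$, the PDS with $b=0$ is therefore unstable on the ray spanned by the corresponding eigenvector. This is why $K$ must be chosen independently of $B$.

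**Example 2.2.** If $K\subset R^n_+$, then $\delta(\hat K)\le n/2$, so $K$ is subcritical when $\sigma<\sqrt2$. This includes the orthant, simplices, and sets of feasible network flows.

## 3. A Gaussian Comparison Inequality

The following theorem replaces the square matrix $B$ by two matrices having only $r$ columns.

**Theorem 3.1.** Fix $r\ge1$ and $A,\varepsilon>0$. Let $\Omega$ be any nonempty deterministic set of triples $(X,Y,f)$, with $X,Y\in R^{n\times r}$, $f\in R$, and $|X|,|Y|,|f|\le A$. Put

$$\mathcal M=\mathbb E\sup_\Omega\big\{f-|Z(X^TX)^{1/2}-Y|^2+|Z'^TX|^2\big\}.\tag{6}$$

Then, w.o.p., every triple in $\Omega$ with $BX=Y$ satisfies $f\le\mathcal M+\varepsilon$. The constants do not depend on $\Omega$.

**Proof.** *Step 1: Reductions.* Split $\Omega$ into polynomially many pieces, on each of which $|X^TX-\Sigma|\le1/n$ for a fixed $\Sigma\succeq0$. By a union bound, it suffices to treat one piece. Replacing $X^TX$ by $\Sigma$ in (6) changes $\mathcal M$ by $o(1)$. Put

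$$U_t=\sqrt t\,BX+\sqrt{1-t}\,Z\Sigma^{1/2}-Y .$$

Enlarge $\Omega$ by allowing each $Y$ to move a distance $\varepsilon_1$. This increases $\mathcal M$ by $O(\varepsilon_1)$. Choose $t_1<1$ close to $1$. If $\|Z\|\le3\sigma$, each original triple with $BX=Y$ then yields an enlarged triple with the same $f$ and $U_{t_1}=0$. By concentration, it suffices to prove, for the enlarged set and any fixed $\varepsilon_2>0$, that

$$\mathbb E\sup_\Omega\{f-|U_{t_1}|^2/(1-t_1)\}\le\mathcal M+2\varepsilon_2+o(1).\tag{7}$$

At a cost of $\varepsilon_2$, replace $\Omega$ by a net contained in it, of cardinality at most $e^{Cn}$. Fix $\beta$, independent of $n$, so that $\log\#\Omega\le\varepsilon_2\beta N$.

*Step 2: Interpolation and concentration.* Let $\Psi=\operatorname{diag}(X,X\otimes X)$. Let $\Gamma$ be an independent standard Gaussian matrix of the same shape, and put $\kappa=n^{3/4}$ and $O=\kappa^{-1/2}\Psi^T\Gamma$. For $t\in[0,t_1]$, an $r\times r$ matrix $\Lambda\succeq0$, and square matrices $S,S'$ of the appropriate sizes, define on $\Omega$

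$$\mathcal H=\beta N\Big[f-\frac{|U_t|^2}{1-t}+2\langle Z',X\Lambda^{1/2}\rangle\Big]+\kappa\big[\langle S,O\rangle+\langle S',U_t^TU_t\rangle\big].$$

Put $\mathcal F=\log\sum_\Omega e^{\mathcal H}$. Let $\mu$ denote the average over independent samples $1,2,\dots$ from the weights $e^{\mathcal H-\mathcal F}$, and let $\bar\mu=\mathbb E\mu$. Write

$$R_{ij}=(X^i)^TX^j,\qquad \Xi_{ij}=(\Psi^i)^T\Psi^j=\operatorname{diag}(R_{ij},R_{ij}\otimes R_{ij}).$$

For a bounded deterministic function $\varphi$ of two samples, Gaussian integration by parts gives

$$\bar\mu(\varphi\,O^1)=\bar\mu\big(\varphi\,(\Xi_{11}+\Xi_{12}-2\Xi_{13})\big)S .\tag{8}$$

In particular, the gradient of $\mathbb E\mathcal F$ in $(S,S')$ is $O(\kappa)$ for bounded $S$. Define

$$v(t)=\max\big\{\mathbb E\mathcal F-\beta N\operatorname{tr}\Lambda-\kappa C_*(|S-I|^2+|S'|^2)\big\},$$

the maximum being over $\Lambda\succeq0$, $|S-I|\le1/2$, and $|S'|\le1/2$. For a sufficiently large constant $C_*$, every maximizer has $|S-I|,|S'|\le1/4$. It also has $\operatorname{tr}\Lambda\le C$, because $\Lambda$ increases $\mathbb E\mathcal F$ by at most $C\beta N\sqrt{\operatorname{tr}\Lambda}$. For such $\Lambda$, the Gaussian Poincaré inequality gives $\operatorname{Var}\mathcal F\le Cn$.

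From now on we work at a maximizer. Let $\tau$ be an entry of $O$ or of $U_t^TU_t$. Let $\mathcal F(\lambda)$ result from adding $\lambda$ to the corresponding entry of $S$ or $S'$. By maximality, there is a number $a$ such that

$$\mathbb E\mathcal F(\lambda)\le\mathbb E\mathcal F(0)+\kappa(a\lambda+C_*\lambda^2),\qquad|\lambda|\le1/4 .$$

For $\lambda>0$, Jensen's inequality gives

$$\kappa\lambda\,\mu(|\tau-a|)\le\log2+\max_\pm\{\mathcal F(\pm\lambda)-\mathcal F(0)\mp\kappa a\lambda\}.$$

Hence $\bar\mu(|\tau-a|)\le C_*\lambda+C\sqrt n/(\kappa\lambda)$. Taking $\lambda=n^{-1/8}$, we find, uniformly in $t$,

$$\bar\mu(|O-\bar\mu O|)=o(1),\qquad\bar\mu(|U_t^TU_t-Q|)=o(1),\tag{9}$$

where $Q=\bar\mu(U_t^TU_t)\succeq0$.

*Step 3: Symmetry of the overlap.* The matrix $S$ has a bounded inverse, and $\Xi_{11}$ is constant up to $o(1)$. Comparing (8) with its special case $\varphi=1$, and using (9), gives

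$$2\bar\mu(\varphi\,\Xi_{13})=\bar\mu(\varphi\,\Xi_{12})+\bar\mu(\varphi)\bar\mu(\Xi_{12})+o(1).\tag{10}$$

Let $a_{ij}$ be a fixed entry of $R_{ij}-R_{ij}^T$, and put $M_p=\bar\mu(a_{12}^p)$. Then $a_{ji}=-a_{ij}$, so $M_1=0$. Both $a_{ij}$ and $a_{ij}^2$ are linear functions of $\Xi_{ij}$. By (10),

$$2\bar\mu(a_{12}a_{13})=M_2+o(1),\qquad2\bar\mu(a_{12}^2a_{13}^2)=M_4+M_2^2+o(1).$$

Put $(p_1,p_2,p_3)=(a_{12},a_{23},a_{31})$. The first identity yields

$$\bar\mu\big((p_1+p_2+p_3)^2\big)=3M_2-3M_2+o(1)=o(1).$$

The polynomial $2\sum_{i<j}p_i^2p_j^2-\sum_ip_i^4$ is divisible by $p_1+p_2+p_3$, so its average is $o(1)$. By the second identity, this average is $3M_2^2+o(1)$. Therefore

$$\bar\mu(|R_{12}-R_{12}^T|^2)=o(1).\tag{11}$$

*Step 4: Differentiation.* Gaussian integration by parts gives

$$\frac{(1-t)^2}{\beta N}\,\partial_t\mathbb E\mathcal F=2\beta\,\bar\mu\big(\langle(U_t^1)^TU_t^2,\Sigma-R_{12}\rangle\big)-\operatorname{tr}Q+o(1).\tag{12}$$

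The error contains the terms with a factor $R_{11}-\Sigma$ or $\kappa/N$.

Let $\Delta=\frac12(X^1-X^2)^T(X^1-X^2)\succeq0$. By (11), we may replace $\Sigma-R_{12}$ by $\Delta$ in (12). Also,

$$2\langle(U_t^1)^TU_t^2,\Delta\rangle\le\langle(U_t^1)^TU_t^1+(U_t^2)^TU_t^2,\Delta\rangle .$$

By (9), the right side of (12) is thus at most $2\beta\langle Q,\bar\mu\Delta\rangle-\operatorname{tr}Q+o(1)$.

On the other hand, the right derivative of the maximized expression along $\Lambda+\lambda Q$ is

$$\beta N\big[2\beta\langle Q,\bar\mu\Delta\rangle-\operatorname{tr}Q\big],$$

and this is nonpositive by maximality. The function $v$ is Lipschitz, and almost everywhere $v'=\partial_t\mathbb E\mathcal F$ at a maximizer. Hence $v(t_1)\le v(0)+o(n)$.

The terms in $S,S'$ change $\mathbb E\mathcal F$ by $O(\kappa)$. Choosing $\Lambda=0$ shows that the left side of (7), taken over the net, is at most $v(t_1)/(\beta N)+o(1)$. Finally,

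$$2\langle Z',X\Lambda^{1/2}\rangle-\operatorname{tr}\Lambda\le|Z'^TX|^2,$$

so $v(0)/(\beta N)\le\mathcal M+\varepsilon_2+o(1)$. This proves (7). □

## 4. Global Properties below the Threshold

We shall apply Theorem 3.1 both to $B$ and to $B$ with its value on one vector prescribed. Let $e$ be a unit vector and $|y_0|\le3\sigma$, both deterministic. Put

$$\tilde B=y_0e^T+B(I-ee^T),\qquad L=(y_0,Z,Z'):R^{1+2r}\to R^n .\tag{13}$$

Let $\mathcal E$ be the coordinate subspace corresponding to the columns $(y_0,Z)$. We also allow $e=y_0=0$. In that case $\tilde B=B$ and the first coordinate is omitted. Fix a constant $A\ge1+6\sigma$, sufficiently large in terms of $\sigma$ and $\theta_0$.

**Definition 4.1.** A pair $(K,b)$, with $b$ not necessarily in $K$, is $(M,\varepsilon)$-tame for $L$ if there is a $C^1$ function $H$ on $\mathcal E$, with $g=\nabla H/2$, such that, for all $\xi,\xi'\in\mathcal E$ and $u\in K$ of norm at most $M$:

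(a) $\Phi(L\xi)-1\le H(\xi)\le A(1+|\xi|^2)$;

(b) $\langle\xi-\xi',g(\xi)-g(\xi')\rangle\le\theta|\xi-\xi'|^2$;

(c) $|L^Tu-g(\xi)|^2\le\theta V(u,L\xi)+A\big||\xi|^2-|u|^2\big|+\varepsilon$.

The essential point of the next lemma is that $C_0$ does not depend on $T$.

**Lemma 4.1.** There is a constant $C_0=C_0(\sigma,\theta_0)$ such that, for every $T\ge1$, one can choose $r,M,\varepsilon$ with the following property. Let $\mathcal P$ be a deterministic family of pairs. Suppose that, with probability at least $1-\varepsilon$, all its members are $(M,\varepsilon)$-tame for $L$. Then, w.o.p., for every pair in $\mathcal P$, any two solutions $u,u'$ of (1) with matrix $\tilde B$, whose initial points have norm at most $1$ and $G\le4$, satisfy

$$\int_0^T|u-u'|^2dt\le C_0 .$$

**Proof.** Write $y=\tilde Bu$, so that

$$y=\dot u+u-b+\nu,\qquad\nu\in N_K(u).\tag{14}$$

This relation implies $\frac d{dt}G(u)+|\dot u|^2\le|y|^2$. When $\|\tilde B\|\le6\sigma$, Gronwall's inequality bounds the supremum norms of $u,y$ and the $L^2$ norms of $\dot u,\dot y$ on $[0,T]$ by some $M=M(T)$.

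Consider now all pairs of paths $(u,y),(u',y')$ which satisfy these bounds, the initial conditions, and (14) for a common member of $\mathcal P$. This collection is deterministic.

Let $t_j=jT/m$ for $0\le j\le m$, let $r=2(m+1)$, and put $\alpha_j=\langle e,u(t_j)\rangle$. Form $X$ and $Y$ from the columns

$$\sqrt{T/m}\,(u(t_j)-\alpha_je),\qquad\sqrt{T/m}\,(y(t_j)-\alpha_jy_0),$$

respectively, followed by their primed counterparts. Actual solutions satisfy $BX=Y$.

Write the columns of $(X^TX)^{1/2}$ as $\sqrt{T/m}\,\zeta_j$ and $\sqrt{T/m}\,\zeta_j'$. The vectors $\xi_j=(\alpha_j,\zeta_j,0)\in\mathcal E$ and their counterparts $\xi_j'$ have the same inner products as the vectors $u(t_j),u'(t_j)$. Let $\xi(t),\xi'(t)$ be their piecewise linear interpolants.

In this proof, $o(1)$ denotes a term that tends uniformly to zero as $m\to\infty$ and $\varepsilon\to0$, with $T$ fixed. The constants $C,C_1$ do not depend on $T$. We have

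$$\int_0^T|\dot\xi|^2\le\int_0^T|\dot u|^2,\qquad|\xi|=|u|+o(1),\qquad|\xi-\xi'|=|u-u'|+o(1).\tag{15}$$

Work on the event that all pairs are tame, $\|L\|\le A$, and $|Z'^Te|\le\varepsilon$. For large $n$, it has probability at least $1-2\varepsilon$. Put

$$V=V(u,L\xi),\qquad q=L^Tu-g(\xi),\qquad W=G(u)-2\langle L\xi,u\rangle+H(\xi).$$

By (14), (3), and $\langle\nu,\dot u\rangle=0$,

$$|y-L\xi|^2\ge|\dot u|^2+2\langle\dot u,u-b-L\xi\rangle+V=|\dot u|^2+\dot W+2\langle\dot\xi,q\rangle+V .$$

The component of $q$ orthogonal to $\mathcal E$ is $Z'^Tu$. Hence

$$2\langle\dot\xi,q\rangle\ge-|\dot\xi|^2-|q|^2+|Z'^Tu|^2 .$$

Condition (a) gives $W(T)\ge-1$ and $W(0)\le4+4A$. Using (15) and (c), we obtain

$$\int_0^T\big(|y-L\xi|^2-|Z'^Tu|^2\big)dt\ge(1-\theta)\int_0^TV\,dt-C-o(1).\tag{16}$$

The same holds for the primed path.

Next, put $d=|u-u'|$, $J=P(b+L\xi)$, $J'=P(b+L\xi')$, and $\gamma=\sqrt V+\sqrt{V'}$. By (3), the firm nonexpansiveness of $P$, and (b),

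$$\begin{aligned}d^2-2d\gamma&\le|J-J'|^2\le\langle L(\xi-\xi'),J-J'\rangle\\&\le\theta|\xi-\xi'|^2+|\xi-\xi'|\,(|q|+|q'|+A\gamma).\end{aligned}$$

Together with (15) and (c), this gives

$$d^2\le C_1(V+V')+o(1).\tag{17}$$

Apply Theorem 3.1 with $f=(1-\theta)C_1^{-1}\int_0^Td^2\,dt$. Up to $o(1)$, the expression in braces in (6) equals $f$ minus the left sides of (16) for the two paths. By (17), it is at most $C+o(1)$ on our event. Off that event it is at most $C_T(1+\|Z'\|^2)$, where $C_T$ does not depend on $m$. This contributes $o(1)$ to the expectation.

Thus $\mathcal M\le C+1$ for suitable $m$ and $\varepsilon$, and Theorem 3.1 gives the result. □

**Theorem 4.1.** Let $K$ be closed, convex, and subcritical, and let $b\in K$. For every fixed $T\ge1$, w.o.p. all pairs of solutions of (1) satisfy

$$\int_0^T|x(t)-x'(t)|^2dt\le C_0\max\{|b|,|x(0)|,|x'(0)|\}^2 .\tag{18}$$

**Proof.** We use Lemma 4.1 with $e=0$ and the pairs $(K/s,b/s)$, where $s>0$ and $s\ge|b|$. For fixed $\eta>0$, w.o.p.,

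$$|L^Tu|\le\theta|u|,\qquad|L^Tb|\le\eta|b|,\qquad|\Phi_0(Lv)-\psi(|v|)|\le\eta|v|^2,\tag{19}$$

for all $u\in\hat K$ and $v\in R^{2r}$.

The first bound follows from (2) and the concentration of $|P_{\hat K}Lv|$ on a finite net of unit vectors $v$. The second is immediate. For the third, $\Phi_0(sLv)/s^2$ concentrates for each $s$ and unit $v$. It is uniformly Lipschitz in $v$ when $\|L\|\le A$, and is continuous and monotone in $s$. It therefore suffices to use a finite net of $v$ and a bounded number of values $s\in[0,\infty]$, chosen so that successive means differ by at most $\eta/4$.

The bounds (19) are invariant under rescaling of $(K,b)$. So it remains to show that they imply tameness when $|b|\le1$ and $\eta$ is small. Define

$$H(\xi)=\psi(|\xi|)+\int_{|\xi|}^\infty2s\,(k(s)-\theta)_+\,ds,\qquad g(\xi)=\min\{k(|\xi|),\theta\}\,\xi .$$

We have $\mathbb E|P(b+sz)-b|^2\le s^2k(s)$. Hence, by (2) and the Cauchy–Schwarz inequality,

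$$sk(s)=\mathbb E\langle z,P(b+sz)\rangle\le\theta_0\big(1+s\sqrt{k(s)}\big).$$

Thus $k(s)>\theta$ forces $s\le C$, and (a) follows. Since $k$ is nonincreasing, $\theta|\xi|^2-H(\xi)$ is convex, which gives (b).

For (c), put $p=L^Tu$ and $k=k(|\xi|)$. By (4), (5), and (19), for bounded $v$,

$$V(u,L\xi)\ge2\langle v-\xi,p-k\xi\rangle-k|v-\xi|^2-O(\eta).$$

Choosing $v=\xi+(p-k\xi)/\max\{k,\theta\}$ gives

$$V(u,L\xi)\ge|p-k\xi|^2/\max\{k,\theta\}-O(\eta).$$

If $k\le\theta$, this is (c). If $k>\theta$, then $|p|\le\theta|u|$ yields

$$\frac{|p-k\xi|^2}k-\frac{|p-\theta\xi|^2}\theta=(k-\theta)\Big(|\xi|^2-\frac{|p|^2}{k\theta}\Big)\ge-\sigma^2\big||\xi|^2-|u|^2\big|,$$

and (c) follows again. □

**Remark 4.1.** Suppose that $\|B\|\le3\sigma$ and that every trajectory halves its distance to an equilibrium $x^*$ at some time in $[0,T]$. Between successive halvings, the distance grows at most by $e^{3\sigma T}$. Therefore

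$$|x(t)-x^*|\le2e^{3\sigma T}\,2^{-t/T}|x(0)-x^*| .$$

**Theorem 4.2.** Let $K$ be any subcritical closed convex set containing $0$, and let $b=0$. Then, w.o.p.,

$$|x(t)|\le Ce^{-ct}|x(0)|,\qquad\forall x(0)\in K,\ \forall t\ge0 .$$

**Proof.** Apply (18) with $x'\equiv0$ and $T=4C_0+1$, and use Remark 4.1. □

## 5. Local Properties and Global Exponential Stability

When $b\ne0$, Theorem 4.1 controls distances comparable to $|b|$. To reach smaller distances, we condition on the equilibrium. In the lemmas of this section, $b\in K$ and $|b|=1$.

Solutions $x$ of the VIP correspond, through $x=P(h)$, to the roots of

$$h=b+BP(h).\tag{20}$$

For $x=P(h)\ne0$, let $B^h$ be the matrix (13) with $e=x/|x|$ and $y_0=(h-b)/|x|$. It has the law of $B$ conditioned on (20). For integers $i$, put $s_i=(1-1/n)^{-i}$ and

$$\mathcal A_i=\{h:\ s_{i-1}<|P(h)|\le s_i,\ |h-b|\le3\sigma|P(h)|\}.$$

If $\|B\|\le3\sigma$, every solution satisfies $|x-b|\le3\sigma|x|$. Hence $|x|\ge1/(1+3\sigma)$, and its root lies in some $\mathcal A_i$.

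**Lemma 5.1.** Let $\mathcal B$ be a Borel set of pairs $(h,B)$. Let $\mathcal N_i$ be the number of roots $h\in\mathcal A_i$ with $(h,B)\in\mathcal B$. Then, with $h=b+s_iz$,

$$\mathbb E\mathcal N_i\le C\,\mathbb E\big[|\det(I-B^hD(h))|;\ h\in\mathcal A_i,\ (h,B^h)\in\mathcal B\big].\tag{21}$$

**Proof.** Partition $\mathcal A_i$ according to the first nonzero coordinate $x_j$ of $x=P(h)$. Condition on the columns $B_l$, $l\ne j$. Equation (20) becomes

$$B_j=\Big(h-b-\sum_{l\ne j}B_lx_l\Big)\Big/x_j .$$

The right side is locally Lipschitz in $h$. When $B_j$ equals it, its Jacobian is $(I-BD(h))/x_j$. The area formula, followed by integration over the other columns, gives

$$\mathbb E\mathcal N_i=\int_{\mathcal A_i}p_{|P(h)|}(h-b)\,\mathbb E\big[|\det(I-B^hD(h))|;\ (h,B^h)\in\mathcal B\big]\,dh,$$

where $p_s$ is the density of $sz$. On $\mathcal A_i$, we have $p_{|P(h)|}\le(1-1/n)^{-n}p_{s_i}$. □

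Below the threshold, the determinant in (21) does not spoil exponentially small probabilities.

**Lemma 5.2.** Let $K$ be subcritical. With $h=b+s_iz$, let $\pi_i$ be the probability that $h\in\mathcal A_i$ and $(h,B^h)\in\mathcal B$. For every $\eta>0$,

$$\mathbb E\mathcal N_i\le Cn^2\big(e^{-(1-\theta_0)\eta N}+e^{\eta n}\pi_i^{1/2}\big).$$

**Proof.** Fix $h\in\mathcal A_i$ and write $D=D(h)$. The determinant of $I-BD$ has the form $a_0+\langle a,Be\rangle$, where $a_0$ and $a$ depend only on $B(I-ee^T)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\det(I-B^hD)^2\le(1+N|y_0|^2)\,\mathbb E\det(I-BD)^2 .$$

Diagonalize $D$. Distinct principal minors of $B$ are orthogonal in $L^2$, so

$$\mathbb E\det(I-BD)^2=\sum_{j=0}^n\frac{j!\,\mathrm e_j(D^2)}{N^j}\le3\sqrt n\sum_{j=0}^ne^{-j}\det\Big(I+\frac jND^2\Big).$$

Here $\mathrm e_j$ is the $j$th elementary symmetric function of the eigenvalues, and we used Stirling's bound.

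Define $\lambda_j\ge0$ by $2\lambda_j+\lambda_j^2=j/N$. Since $0\preceq D\preceq I$, we have $I+(j/N)D^2\preceq(I+\lambda_jD)^2$. Hence

$$\big(\mathbb E\det(I-B^hD)^2\big)^{1/2}\le Cn\sum_{j=0}^ne^{-N(\lambda_j+\lambda_j^2/2)}\det(I+\lambda_jD).\tag{22}$$

Apply the Cauchy–Schwarz inequality in (21), conditionally on $z$, and insert (22). Each summand with $\lambda_j\le\eta$ contributes at most $e^{\eta n}\pi_i^{1/2}$.

For $\lambda=\lambda_j>\eta$, make the injective change of variables $\tilde z=z+\lambda w$, where $w=P(b+s_iz)/s_i$. Its Jacobian determinant is $\det(I+\lambda D)$. On $\mathcal A_i$, we have $w\in\hat K$ and $1-1/n\le|w|\le1$, so

$$|\tilde z|^2-|z|^2=2\lambda\langle\tilde z,w\rangle-\lambda^2|w|^2\le2\lambda|P_{\hat K}\tilde z|-\lambda^2+O(1/n).$$

By Gaussian concentration and (2), the expectation of this summand over $\mathcal A_i$ is at most

$$C\,\mathbb E\exp\{N(\lambda|P_{\hat K}z|-\lambda-\lambda^2)\}\le C\exp\{-N(1-\theta_0)\lambda\}.$$

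Summing over $j$ proves the lemma. □

**Lemma 5.3.** Let $K$ be a subcritical polyhedron defined by at most $e^n$ inequalities, and fix $A_1\ge1$. There are constants $T_1,d_1>0$ such that, whenever $s_i\in[1/A_1,A_1]$, the following holds w.o.p. in $(z,B)$. If $h=b+s_iz\in\mathcal A_i$, then every solution of (1) with matrix $B^h$ that starts within $d_1$ of $x^*=P(h)$ halves its distance to $x^*$ by time $T_1$.

**Proof.** Write $s=s_i$. For dyadic $\rho$, put

$$K_\rho=(K-x^*)/\rho,\qquad b_\rho=(h-x^*)/\rho .$$

Then $u=(x-x^*)/\rho$ and $u'\equiv0$ solve (1) for this pair and the matrix $B^h$. Moreover,

$$G_\rho(u)=|u|^2-2\langle b_\rho,u\rangle,\qquad\nabla\Phi_\rho(w)=2(P(h+\rho w)-x^*)/\rho .$$

In particular, $|\nabla\Phi_\rho(w)|\le2|w|$.

*Step 1: Reduction to tameness.* Let $d=|x(0)-x^*|>0$ and $\|B^h\|\le6\sigma$. We have

$$\tfrac12\tfrac d{dt}|x-x^*|^2+\langle h-x^*,x^*-x\rangle\le6\sigma|x-x^*|^2,$$

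and the inner product is nonnegative. So, at some time $t_0\le1$, both it and $|x-x^*|^2$ are at most $C_2^2d^2$, where $C_2=C_2(\sigma)$.

Choose a dyadic $\rho\in[C_2d,2C_2d)$. Then $|u(t_0)|\le1$ and $G_\rho(u(t_0))\le3$. The conclusion of Lemma 4.1, with $T=16C_0C_2^2+1$, gives a halving by time $T+1$.

Fix the corresponding $r,M,\varepsilon$. It suffices to find a constant $\rho_1$ such that, w.o.p. in $(z,Z,Z')$, the condition $h\in\mathcal A_i$ implies that all the pairs with $\rho\le\rho_1$ are tame. Indeed, by Markov's inequality, Lemma 4.1 then applies conditionally on $z$ outside an exponentially unlikely set, and we take $d_1=\rho_1/(2C_2)$.

Put $M'=M+(A+1)M/\theta$. For $v=(\alpha,\zeta)\in R\times R^{2r}$, define

$$H(v)=\Phi_\rho(\alpha y_0)+k(s)|\zeta|^2 .$$

We show that, for any fixed $\eta>0$ and sufficiently small $\rho_1$, w.o.p. on $\{h\in\mathcal A_i\}$,

$$0\preceq\nabla^2H\preceq2\theta I\ \text{ a.e.},\qquad|\Phi_\rho(Lv)-H(v)|\le\eta,\qquad\text{for }|v|\le M',\ \rho\le\rho_1.\tag{23}$$

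Since $H(0)=0$ and $\nabla H(0)=0$, this gives (a) and (b). Note that $\nabla H(\xi)\in\mathcal E$ for $\xi\in\mathcal E$. For (c), put $q=L^Tu-g(\xi)$ and use (4) with $w'=L(\xi+q/\theta)$. This gives $V(u,L\xi)\ge|q|^2/\theta-2\eta$.

*Step 2: The Hessian.* On $\mathcal A_i$,

$$m_z(s)/s\le|P_{\hat K}z|+|\langle z,b\rangle|/s .$$

By (2) and Lemma 2.2(ii), we may therefore assume that both $m_z(s)/s$ and $k(s)$ are at most $(\theta_0+\theta)/2$. By Lemma 2.2(i), the second derivative of $a\mapsto\Phi_\rho(az)$ is almost everywhere

$$2m_z'(s+\rho a)\le\frac{2m_z(s+\rho a)}{s+\rho a}\le\frac{2m_z(s)}{s-\rho|a|}.$$

Since $y_0=(s/|x^*|)z$ and $s/|x^*|=1+O(1/n)$, the Hessian bound follows for small $\rho_1$.

*Step 3: One scale.* For fixed $a$ and $t$, the heat equation gives

$$\mathbb E_{z'}\Phi_\rho(az+tz')-\Phi_\rho(az)=\int_0^{t^2}N^{-1}\mathbb E_{z'}\operatorname{tr}D\big(b+(s+\rho a)z+\rho\sqrt\tau\,z'\big)\,d\tau .$$

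The argument of $D$ has the law of $b+s'z$, with $s'=s+O(\rho)$ for bounded $a,t$. Since $k$ is nonincreasing and $sk(s)$ is nondecreasing, $k(s')=k(s)+O(\rho)$.

Fix $\eta'>0$. For small $\rho_1$, Lemma 2.2(ii) now gives

$$\mathbb E\big(|N^{-1}\operatorname{tr}D-k(s)|-\eta'\big)_+\le Ce^{-cn}.$$

By Markov's inequality, the integral is $k(s)t^2+O(\eta')$ w.o.p. in $z$.

Given $z$ with $|z|\le3\sigma$, the variable $\Phi_\rho(az+(Z,Z')\zeta)$ concentrates around $\mathbb E_{z'}\Phi_\rho(az+|\zeta|z')$. The Lipschitz constants do not depend on $\rho$. A finite net of $(a,\zeta)$ therefore gives the second bound in (23) for each single $\rho$, with uniform constants.

*Step 4: All scales.* The polyhedron $K$ has at most $(e^n+1)^n\le e^{2n^2}$ faces. Each face, added to the normal cone at its relative interior, forms a convex cell on which $P$ is affine. These cells cover $R^n$ and have disjoint nonempty interiors.

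Choose a separating hyperplane for each pair of cells. There are at most $e^{4n^2}$ of them, so w.o.p. the ball of radius $e^{-5n^2}$ about $h$ meets none. Then $P$ is affine on this ball. Consequently, $\Phi_\rho(w)=\langle w,D(h)w\rangle$ for $|w|\le AM'$ and all $\rho\le e^{-5n^2}/(AM')$.

Thus only $O(n^2)$ dyadic scales need to be checked in Step 3. A union bound proves (23). □

We can now prove the main result.

**Theorem 5.1.** For $\sigma>0$ and $\theta_0\in(0,1)$, there are $C,c>0$ with the following property. Let $K\subset R^n$ be a polyhedron defined by at most $e^n$ inequalities, let $b\in K$, and suppose that $\sigma^2\delta(\hat K)\le\theta_0^2n$. Then, with probability at least $1-Ce^{-cn}$, the problem $VI(F,K)$ has exactly one solution $x^*$, and

$$|x(t)-x^*|\le Ce^{-ct}|x(0)-x^*|,\qquad\forall x(0)\in K,\ \forall t\ge0 .\tag{24}$$

**Proof.** The case $b=0$ is Theorem 4.2. Otherwise, rescale so that $|b|=1$. We work on the event $\|B\|\le3\sigma$.

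We first find a bounded solution. Let $K'=K\cap\{|x|\le\ell\}$, with a constant $\ell\ge1$. This set is subcritical and compact, so $VI(F,K')$ has a solution $x^*$. Take $T=16C_0+1$. The trajectory in $K'$ starting from $b$ is bounded on $[0,T]$ by a constant $C_3$ independent of $\ell$. By Theorem 4.1, w.o.p.,

$$T(|x^*|-C_3)_+^2\le C_0\max\{1,|x^*|\}^2 .$$

Hence $|x^*|\le C_4$, with $C_4$ independent of $\ell$. For $\ell=C_4+1$, the added constraint is inactive, so $x^*$ solves $VI(F,K)$.

Its root lies in one of the $O(n)$ sets $\mathcal A_i$ with $s_i\in[1/A_1,A_1]$, for a suitable constant $A_1$. Let $\mathcal B$ consist of the pairs $(h,B)$ for which the halving property of Lemma 5.3 fails. That lemma gives $\pi_i\le Ce^{-cn}$. By Lemma 5.2 with small $\eta$, w.o.p. no root in these sets belongs to $\mathcal B$. Thus every trajectory starting within $d_1$ of $x^*$ halves its distance by time $T_1$.

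If instead $d=|x(0)-x^*|>d_1$, apply Theorem 4.1 to $K$ with $x'\equiv x^*$. It gives

$$\int_0^{T_2}|x-x^*|^2dt\le C_0(1+C_4+d)^2\le C_5d^2,$$

where $C_5$ does not depend on $T_2$. With $T_2=4C_5+1$, the distance is halved by time $T_2$.

Remark 4.1 now gives (24), and (24) implies uniqueness. □

**Corollary 5.1.** Let $K$ be a polyhedron defined by at most $e^n$ inequalities, and let $b\in K$. The conclusion of Theorem 5.1 holds if $\sigma<1$. It also holds if $K\subset R^n_+$ and $\sigma<\sqrt2$.

**Proof.** Use Examples 2.1 and 2.2. □

## 6. Instability above the Threshold

For polyhedral cones and $b\ne0$, condition (2) is sharp even for local stability.

**Theorem 6.1.** Fix $\sigma>0$ and $\theta_1>1$. Let $K$ be a polyhedral cone with $\sigma^2\delta(K)\ge\theta_1^2n$, and let $b\in K$, $b\ne0$. Then, w.o.p., no solution of $VI(F,K)$ is a stable equilibrium of the PDS.

**Proof.** Assume that $|b|=1$ and $\|B\|\le3\sigma$. By Lemma 5.1, almost surely no root lies on the boundary of a cell. Hence every solution is regular, and $D=D(h)$ is the orthogonal projection onto the span of its minimal face.

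By Theorem 3.3 of Ref. 2, the PDS on that face coincides near the solution with the minimal face flow. This is the linear system $\dot v=-v+Jv$, where $J=DBD$. If the solution is stable, all eigenvalues of $J$ therefore have real part at most $1$. Let $\mathcal B$ be the set of pairs $(h,B)$ with this spectral property and $\|B\|\le3\sigma$.

We claim that, for every fixed $\eta>0$, uniformly in $h$,

$$\mathbb E\big[|\det(I-B^hD)|;\ (h,B^h)\in\mathcal B\big]\le Ce^{4\eta n}.\tag{25}$$

Now write $J=DB^hD$, so that $\det(I-B^hD)=\det(I-J)$. By Runge's theorem, there is a polynomial $p$ within $\eta$ of $\log(1+\eta-\lambda)$ on the set $\{|\lambda|\le3\sigma,\ \operatorname{Re}\lambda\le1\}$. On $\mathcal B$,

$$\log|\det(I-J)|\le\log|\det((1+\eta)I-J)|\le3\eta n+|\operatorname{tr}(p(J)-p(0)I)| .\tag{26}$$

The vector $e=P(h)/|P(h)|$ lies in the range of $D$. Let $J_1$ be the compression of $J$ to the orthogonal complement of $e$ in that range. It has independent $N(0,1/N)$ entries. On $\mathcal B$, we have $\operatorname{tr}J^l=\operatorname{tr}J_1^l+O(1)$ for each fixed $l\ge1$, since deleting the column $Je$ is a rank-one change of bounded norm.

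The $j$th coefficient of the characteristic polynomial of $J_1$ has second moment at most $\sigma^{2j}$. By Newton's identities, $\operatorname{tr}J_1^l$ is bounded in probability. This trace is also $C\sqrt n$-Lipschitz on $\{\|J_1\|\le3\sigma\}$. Concentration for a Lipschitz extension shows that, on $\mathcal B$, the last term of (26) exceeds $\eta n$ with probability at most $Ce^{-cn^2}$. Since $|\det(I-J)|\le(1+3\sigma)^n$ on $\mathcal B$, the claim follows.

Next, for a cone, $|P(h)|^2=\max_{x\in K}\{2\langle h,x\rangle-|x|^2\}$. Choosing $x=b+sP(z)$ gives

$$|P(b+sz)|^2\ge1+2s\langle z,b\rangle+s^2|P(z)|^2\ge s^2\big(|P(z)|^2-\langle z,b\rangle^2\big).$$

The last bracket exceeds $1$ w.o.p. So the probability that $b+s_iz\in\mathcal A_i$ is at most $Ce^{-cn}$, uniformly in $i$. By (21) and (25), with small $\eta$, we get $\mathbb E\mathcal N_i\le Ce^{-cn}$. For any constant $C_6$, this disposes of the $O(n^2)$ indices with $1/(1+3\sigma)\le s_i\le e^{C_6n}$.

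Finally, $x=P(h)$ satisfies $(I-J)x=Db$. Hence $|\det(I-J)|\le(1+3\sigma)^n/|x|$ on $\mathcal B$. By (21), the remaining indices contribute at most $Cn(1+3\sigma)^ne^{-C_6n}$ in total, which is exponentially small for large $C_6$. □

## 7. Summary and Conclusions

For independent Gaussian interactions and a feasible $b$, we have shown that a bound on the statistical dimension can replace monotonicity as a condition for global exponential stability. When $b\ne0$, we assumed that $K$ is a polyhedron with at most $e^n$ defining inequalities. This was used only to bound the number of scales in Lemma 5.3. For cones in this class and nonzero $b\in K$, there are just two regimes away from $\sigma^2\delta(K)=n$. With overwhelming probability, either one equilibrium attracts every trajectory, or no equilibrium is stable.

Several questions remain. We have not treated the critical case, non-Gaussian or correlated entries, or points $b\notin K$, for which the concavity in Lemma 2.2 can fail. The converse is proved only for polyhedral cones and $b\ne0$; for other sets, (2) is only shown to be sufficient. Finally, Theorem 3.1 makes no use of convexity or of the projection. It may therefore also apply to the global behavior of iterative schemes and of other systems with random interactions.

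## References

1. DUPUIS, P., and NAGURNEY, A., *Dynamical Systems and Variational Inequalities*, Annals of Operations Research, Vol. 44, pp. 9–42, 1993.
2. ZHANG, D., and NAGURNEY, A., *On the Stability of Projected Dynamical Systems*, Journal of Optimization Theory and Applications, Vol. 85, pp. 97–124, 1995.
3. GOELEVEN, D., and BROGLIATO, B., *Stability and Instability Matrices for Linear Evolution Variational Inequalities*, IEEE Transactions on Automatic Control, Vol. 49, pp. 521–534, 2004.
4. RETNARAJ, W., BETTETI, S., DAVYDOV, A., BULLO, F., and CORTÉS, J., *Timescale Limits of Linear-Threshold Networks*, arXiv:2604.16710, 2026.
5. MAY, R. M., *Will a Large Complex System Be Stable?*, Nature, Vol. 238, pp. 413–414, 1972.
6. AMELUNXEN, D., LOTZ, M., McCOY, M. B., and TROPP, J. A., *Living on the Edge: Phase Transitions in Convex Programs with Random Data*, Information and Inference, Vol. 3, pp. 224–294, 2014.
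7. OPPER, M., and DIEDERICH, S., *Phase Transition and 1/f Noise in a Game Dynamical Model*, Physical Review Letters, Vol. 69, pp. 1616–1619, 1992.
8. BUNIN, G., *Ecological Communities with Lotka–Volterra Dynamics*, Physical Review E, Vol. 95, 042414, 2017.
9. ROS, V., ROY, F., BIROLI, G., BUNIN, G., and TURNER, A. M., *Generalized Lotka–Volterra Equations with Random, Nonreciprocal Interactions: The Typical Number of Equilibria*, Physical Review Letters, Vol. 130, 257401, 2023.
10. AKJOUJ, I., BARBIER, M., CLENET, M., HACHEM, W., MAÏDA, M., MASSOL, F., NAJIM, J., and TRAN, V. C., *Complex Systems in Ecology: A Guided Tour with Large Lotka–Volterra Models and Random Matrices*, Proceedings of the Royal Society A, Vol. 480, 20230284, 2024.
11. GUEDDARI, M. Y., HACHEM, W., and NAJIM, J., *Elliptic Approximate Message Passing and an Application to Theoretical Ecology*, arXiv:2402.08271, 2024.
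12. BEN AROUS, G., and GUIONNET, A., *Large Deviations for Langevin Spin Glass Dynamics*, Probability Theory and Related Fields, Vol. 102, pp. 455–509, 1995.
13. GORDON, Y., *Some Inequalities for Gaussian Processes and Applications*, Israel Journal of Mathematics, Vol. 50, pp. 265–289, 1985.
14. GUERRA, F., *Broken Replica Symmetry Bounds in the Mean Field Spin Glass Model*, Communications in Mathematical Physics, Vol. 233, pp. 1–12, 2003.
15. GHIRLANDA, S., and GUERRA, F., *General Properties of Overlap Probability Distributions in Disordered Spin Systems: Towards Parisi Ultrametricity*, Journal of Physics A, Vol. 31, pp. 9149–9155, 1998.
16. MOURRAT, J. C., *Nonconvex Interactions in Mean-Field Spin Glass Models*, Probability and Mathematical Physics, Vol. 2, pp. 281–339, 2021.
17. PANCHENKO, D., *Free Energy in the Mixed p-Spin Models with Vector Spins*, Annals of Probability, Vol. 46, pp. 865–896, 2018.
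18. FUKUSHIMA, M., *Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems*, Mathematical Programming, Vol. 53, pp. 99–110, 1992.
19. FYODOROV, Y. V., and KHORUZHENKO, B. A., *Nonlinear Analogue of the May–Wigner Instability Transition*, Proceedings of the National Academy of Sciences, Vol. 113, pp. 6827–6832, 2016.
20. BREZIS, H., *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.
21. BOUCHERON, S., LUGOSI, G., and MASSART, P., *Concentration Inequalities*, Oxford University Press, Oxford, 2013.
22. McCOY, M. B., and TROPP, J. A., *From Steiner Formulas for Cones to Concentration of Intrinsic Volumes*, Discrete and Computational Geometry, Vol. 51, pp. 926–963, 2014.
23. BELLEC, P. C., and ZHANG, C. H., *Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference*, Annals of Statistics, Vol. 49, pp. 1864–1903, 2021.
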